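# A DIMENSION-FREE SPLITTING THEOREM FOR NEWTON-LIKE METHODS IN THE SUPREMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-like methods are studied under two kinds of hypotheses. One is a two-point majorant condition on the linearization error. The other is a splitting of the operator into a part with Lipschitz derivative and a remainder with small Lipschitz constant. The second implies the first. We prove a converse, with absolute constants, on the concentric ball of half the radius. It holds in $\mathbb R^n$ with the maximum norm, in $\ell_\infty$ and $L_\infty$, and in $C(K)$ when the nonlinear part is compact. For the majorant $t+v$ and radius one, the remainder has Lipschitz constant $O(\sqrt v)$. No infinite-dimensional Banach space allows a better order with a uniform bound on the smooth part. Our bound on the smooth part is optimal for Hölder majorants of exponent less than one, and optimal up to logarithmic factors in general.

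2020 *Mathematics Subject Classification*: 65J15, 47J25, 46T20, 41A65.

*Key words and phrases*: Newton-like method, majorant, non-differentiable operator, splitting, supremum norm, martingale, spectral gap.

**1. Introduction.** Let $X,Y$ be real Banach spaces, and let $F$ map a closed ball $D\subseteq X$ into $Y$. The equation

$$F(x)=0\tag{1}$$

is commonly solved by a Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0),\tag{2}$$

where $A(x)\in L(X,Y)$. The classical convergence theory starts from a splitting

$$F=S+G,\qquad \operatorname{Lip}S'\le L,\qquad \operatorname{Lip}G\le\mu,\tag{3}$$

with $\mu$ zero or small and $A$ equal or close to $S'$ [18], [19].

Chen and Yamamoto [3] and Argyros [1] instead compare $F'$ and $A$ at two different points. After multiplication by $A(x_0)^{-1}$, the hypothesis of [1] reads

$$\|F'(y)-A(x)\|\le w_1(\|y-x\|)+v_1(\|x-x_0\|)+v_0 .$$

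It implies

$$\|F(y)-F(x)-A(x)(y-x)\|\le w(\|y-x\|)\,\|y-x\|\quad(x,y\in D)\tag{4}$$

whenever $w\ge w_1+\sup_{x\in D}v_1(\|x-x_0\|)+v_0$. The non-differentiable and Mysovskii-type variants in [1, Remark 1(c), (f)] also lead to (4).

Clearly (3) implies (4) with $A=S'$ and $w(t)=Lt/2+\mu$. General majorants were introduced in [1] to reach equations outside the classical theory. How far outside can an operator satisfying (4) lie? In a fixed finite dimension mollification gives a splitting, but its constants grow with the dimension. It therefore says little about fine discretizations, and nothing about function spaces.

The answer depends on the norm. Take $w(t)=t+v$ with $0<v\le1$ on a ball of radius two, and ask for (3) on the concentric unit ball, with $L$ independent of $F$.

- In the supremum-norm spaces of Theorem 1, we obtain $\mu\le C\sqrt v$, $\sup\|G\|\le Cv$ and $L\le C\log(e/v)$, with an absolute constant $C$.
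- In no infinite-dimensional space $X=Y$ can the order $\sqrt v$ be improved. In Hilbert space and in $L_p$, $1<p<\infty$, the best $\mu$ does not even tend to zero with $v$ (Theorem 2).

The main result is the positive one, and it covers every concave majorant. In particular, in these spaces an operator with uniformly continuous derivative is, on the smaller ball, a $C^1$-limit of operators with Lipschitz derivative.

The usual smoothing tools do not give this. The Lasry–Lions regularization [12] treats scalar functions on Hilbert space. It extends to superreflexive spaces, but elsewhere general Lipschitz functions have no uniformly smooth approximations [2]. Obstructions to further smoothing in Hilbert space go back to Nemirovskii and Semenov [13] and, for operators, Tsar'kov [16].

The closest positive results known to us are Hájek's theorems that scalar functions with uniformly continuous derivative on $c_0$, or on $C(K)$ with $K$ scattered, have locally compact derivative [7], [8]; see also [4]. They concern one scalar function at a time. For operators we need estimates that are uniform over the whole class, hold for every $K$, and allow $w(0)>0$.

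Our main tool is Lemma 3: on average, a function satisfying (4) hardly responds to a random perturbation that is rarely large at any given point of $K$. Its proof uses the spectral gap of a free group. The idea that expansion yields dimension-free stability in the supremum norm comes from the theorem of Kalton and Roberts on nearly additive set functions [9]. The martingale envelopes that finish the proof follow Pisier's renorming method [14] and the double envelopes of [12] and [11].

**2. Splitting analysis.** A *majorant* is a continuous, non-decreasing, concave function $w:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We allow $w(0)>0$. Concavity gives

$$w(at)\le a\,w(t)\quad(a\ge1),\qquad w(s)\min\{1,t/s\}\le w(t)\quad(s>0).\tag{5}$$

For $0<\eta\le R$ put

$$\widehat w(\eta)=w(\eta)+\eta\int_\eta^R\frac{w(t)}{t^2}\,dt .\tag{6}$$

Open and closed balls are denoted by $U$ and $\bar U$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

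**THEOREM 1.** *Let $X=C(K)$, where $K$ is a compact Hausdorff space. Let $F$ satisfy (4) on $D=\bar U(x_0,2R)$, with a majorant $w$ and an arbitrary map $A:D\to L(X,Y)$. Assume one of the following:*

(a) *$Y$ is the range of a norm-one projection in some $\ell_\infty(I)$;*

(b) *$Y=C(K')$ with $K'$ compact, and $x\mapsto F(x)-A(x_0)x$ has relatively compact range on $D$.*

*Then for each $\eta\in(0,R]$ there is a Fréchet-differentiable $S:X\to Y$ such that*

$$\operatorname{Lip}S'\le C\,\widehat w(\eta)/\eta,\tag{7}$$

*and $G=F-S$ satisfies, on $\bar U(x_0,R)$,*

$$\sup\|G\|\le CR\,\widehat w(\eta),\qquad \operatorname{Lip}G\le C\inf_{\rho>0}\Big[w(\rho)+\frac{R\,\widehat w(\eta)}{\rho}\Big].\tag{8}$$

The spaces $\ell_\infty^n$, $\ell_\infty$ and $L_\infty[0,1]$ are isometric to $C(K)$ spaces and satisfy (a). Case (b) is the usual situation for integral equations of the second kind. We do not assume that $F$ is differentiable or that $A$ is continuous.

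We need three lemmas. Let $\Gamma$ be the free group on $a,b$, with unit $e$ and word length $|\gamma|$. Given a finite probability space $\Sigma$, equip $\Sigma^\Gamma$ with the product measure and the shifts

$$(T_a\omega)_\gamma=\omega_{a\gamma},\qquad (T_b\omega)_\gamma=\omega_{b\gamma}.$$

Below, $T$ ranges over these two shifts. A random variable on $\Sigma^\Gamma$ is *local* if it depends on finitely many coordinates. The first lemma is a standard consequence of non-amenability.

**LEMMA 1.** *Every local $\Psi:\Sigma^\Gamma\to C(K)^*$ satisfies*

$$\mathbb E\|\Psi-\mathbb E\Psi\|\le4\sum_T\mathbb E\|\Psi\circ T-\Psi\|.\tag{9}$$

*Proof.* Choose an orthonormal basis of $L_2(\Sigma)$ containing $1$. The non-constant finite products of its elements, in distinct coordinates, form an orthonormal basis of the mean-zero part of $L_2(\Sigma^\Gamma)$. The group permutes this basis freely, because an element of infinite order preserves no non-empty finite subset of $\Gamma$. So this representation is a direct sum of regular representations.

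In the regular representation, $a+a^{-1}+b+b^{-1}$ has norm $2\sqrt3$ by Kesten's theorem [10]. Hence, for real $u$,

$$\sum_T\mathbb E|u\circ T-u|^2\ge(4-2\sqrt3)\operatorname{Var}u\ge\tfrac12\operatorname{Var}u .$$

An indicator function satisfies $\mathbb E|u-\mathbb Eu|=2\operatorname{Var}u$, so (9) holds for indicators. Integration over level sets gives (9) for real local functions. Finally, the finitely many values of $\Psi$ have densities with respect to one measure on $K$. Apply the scalar inequality to these densities at each point and integrate. ∎

In the next two lemmas $R=1$, and $f:X\to\mathbb R$ satisfies (4) on all of $X=C(K)$. Apply (4) to the pairs $(x,y)$, $(x,y+h)$ and $(y,y+h)$, where $\|h\|=\|x-y\|$. With (5), this gives

$$\|A(x)-A(y)\|\le6\,w(\|x-y\|).\tag{10}$$

Put $\sigma=\sqrt\eta$, and let $J$ be the largest integer with $2^J\sigma\le1$. The numbers $t_j=2^{-j}\sigma$, $0\le j\le J$, lie in $[\eta,1]$. We have $\eta\,w(t_0)/t_0\le w(\eta)$, and $w(t_j)/t_j\le2\int_{t_j}^{2t_j}w(t)t^{-2}dt$ for $j\ge1$. Therefore

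$$\sum_{j=0}^J2^j\sigma\,w(2^{-j}\sigma)=\eta\sum_{j=0}^J\frac{w(t_j)}{t_j}\le2\widehat w(\eta).\tag{11}$$

**LEMMA 2.** *Let $V_0,\dots,V_J:\Sigma^\Gamma\to X$ be local and have mean zero. Suppose that, everywhere and for both shifts,*

$$\|V_j\|\le100\cdot2^j\sigma,\qquad\|V_j\circ T-V_j\|\le100\cdot2^{-j}\sigma .$$

*Then $|\mathbb Ef(y+\sum_jV_j)-f(y)|\le C\widehat w(\eta)$ for every $y\in X$.*

*Proof.* Starting from $y$, add $V_J$, then $V_{J-1}$, and so on. Add each $V_j$ in $4^j$ equal portions. Just before one of these portions is added, the current point is

$$P=y+\sum_{i>j}V_i+rV_j,\qquad0\le r<1 .$$

Thus $\|P\circ T-P\|\le200\cdot2^{-j}\sigma$. Since $\mathbb EV_j=0$, (9) and (10) give

$$|\mathbb E\,A(P)V_j|=|\mathbb E\,[A(P)-\mathbb EA(P)]V_j|\le C\,2^j\sigma\,w(2^{-j}\sigma).$$

Also $\|4^{-j}V_j\|\le100\cdot2^{-j}\sigma$, so by (4),

$$|\mathbb Ef(P+4^{-j}V_j)-\mathbb Ef(P)|\le C\,4^{-j}\,2^j\sigma\,w(2^{-j}\sigma).$$

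Sum over the portions and use (11). ∎

**LEMMA 3.** *Let $Z$ be a random element of $X$ with finitely many values. Suppose that $\|Z\|\le8$ and*

$$\mathbb P(|Z(s)|>\lambda)\le2\exp(-\lambda^2/2\eta)\quad(s\in K,\ \lambda>0).\tag{12}$$

*Then $|\mathbb Ef(y+Z)-f(y+\mathbb EZ)|\le C\widehat w(\eta)$ for every $y\in X$.*

*Proof.* We construct one random element $W$ that can be compared, through Lemma 2, with both $\mathbb EZ$ and $Z$.

Put $\lambda_j=16\cdot2^j\sigma$, so that $\lambda_J>8$. Let $\tau_j$ denote pointwise truncation to $[-\lambda_j,\lambda_j]$. Write

$$Z=\sum_{j=0}^JZ^j,\qquad Z^0=\tau_0Z,\qquad Z^j=\tau_jZ-\tau_{j-1}Z\quad(j\ge1).$$

Then $\|Z^j\|\le\lambda_j$, and (12) gives

$$\mathbb P(Z^j(s)\ne0)\le2\exp(-32\cdot4^j)\quad(j\ge1).\tag{13}$$

Let $\Sigma$ be the range of $Z$ with its distribution. The coordinates $Z_\gamma$ of $\Sigma^\Gamma$ are independent copies of $Z$. For $1\le j\le J$ put $p_j(\gamma)=\max\{0,1-4^{-j}|\gamma|\}$ and

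$$H_j=\max_\gamma p_j(\gamma)(Z_\gamma^j)^+-\max_\gamma p_j(\gamma)(Z_\gamma^j)^- ,$$

where the maxima are taken pointwise on $K$. Fewer than $3^{4^j}$ weights are non-zero, so $H_j$ is local and takes values in $C(K)$. A shift changes the weight attached to each copy by at most $4^{-j}$. Hence

$$\|H_j\|\le16\cdot2^j\sigma,\qquad\|H_j\circ T-H_j\|\le2\lambda_j4^{-j}=32\cdot2^{-j}\sigma .\tag{14}$$

Fix $s\in K$. We have $H_j(s)=Z_e^j(s)$ unless $Z_\gamma^j(s)\ne0$ for some $\gamma$ with $0<|\gamma|<4^j$. This exceptional event is independent of $Z_e$. By (13), its probability is at most $2\cdot3^{4^j}\exp(-32\cdot4^j)\le4^{-j}$. Consequently $\bar H_j=\mathbb E(H_j\mid Z_e)$ satisfies

$$\|\bar H_j-Z_e^j\|\le32\cdot2^{-j}\sigma .$$

It follows that $H_0:=Z_e-\sum_{j=1}^J\bar H_j$ has norm at most $48\sigma$. Define

$$W=\sum_{j=0}^JH_j=Z_e+\sum_{j=1}^J(H_j-\bar H_j).\tag{15}$$

Then $\mathbb EW=\mathbb EZ$. By (14) and the bound on $H_0$, Lemma 2 applies to $V_j=H_j-\mathbb EH_j$. It gives

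$$|\mathbb Ef(y+W)-f(y+\mathbb EZ)|\le C\widehat w(\eta).\tag{16}$$

Now condition on $Z_e=z$. Relabel the remaining copies by the bijection $\beta:\Gamma\to\Gamma\setminus\{e\}$ that sends $a^k$ to $a^{k+1}$ for $k\ge0$ and fixes all other elements. The family $(Z_{\beta(\gamma)})_\gamma$ again has the product distribution on $\Sigma^\Gamma$.

Since $|\beta(\gamma)|-|\gamma|\in\{0,1\}$, a shift of this new family changes each weight in $H_j$ by at most $2\cdot4^{-j}$. The term containing $z$ is unchanged. So $H_j$ changes by at most $64\cdot2^{-j}\sigma$. Lemma 2 therefore applies to $V_0=0$ and $V_j=H_j-\bar H_j$, and the second expression in (15) gives

$$|\mathbb E(f(y+W)\mid Z_e=z)-f(y+z)|\le C\widehat w(\eta).$$

Average over $z$ and combine with (16). ∎

*Proof of Theorem 1.* Replacing $F(x)$ by $F(x_0+Rx)/R$ and $w(t)$ by $w(Rt)$, we may assume that $x_0=0$ and $R=1$. We subtract an affine map, to be restored in $S$, so that $F(0)=0$ and $A(0)=0$. Then $\|F\|\le4w(1)$ on $D$. Using increments of length $1/2$ in (4), we obtain

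$$\|A(x)\|\le17w(1)\quad(\|x\|\le3/2).\tag{17}$$

In steps (i)–(iv) we take $Y=\mathbb R$.

(i) *Extension to the whole space.* Fix an odd $C^2$ function $\theta$ with $0\le\theta'\le1$, such that $\theta(t)=t$ on $[-1,1]$ and $\theta(t)=3/2$ for $t\ge2$. Put $f(x)=F(\theta\circ x)$. Then $f=F$ on the unit ball. For $t=\|h\|$,

$$\|\theta\circ(x+h)-\theta\circ x-(\theta'\circ x)h\|\le C\,t\min\{1,t\}.$$

By (5) and (17), $f$ satisfies (4) on all of $X$, with the functionals $h\mapsto A(\theta\circ x)[(\theta'\circ x)h]$ and the majorant $C_0w$, where $C_0$ is absolute. Also $\operatorname{Lip}f\le Cw(1)$.

(ii) *A martingale inequality.* Consider finite dyadic martingale sums

$$M=\sum_{k=1}^n\varepsilon_kh_k,\qquad[M]=\sum_{k=1}^n\|h_k\|^2 ,$$

where the $\varepsilon_k$ are independent random signs and $h_k\in X$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$. We claim that, for all such $M$ and all $x\in X$,

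$$|\mathbb Ef(x+M)-f(x)|\le\delta+L\,\mathbb E[M],\qquad\delta=C\widehat w(\eta),\quad L=\delta/\eta .\tag{18}$$

Suppose first that $[M]\le\eta$ on every path. From $\cosh t\le\exp(t^2/2)$ we get $\mathbb E\exp(\lambda M(s))\le\exp(\lambda^2\eta/2)$ for real $\lambda$. Thus $M$ satisfies (12). Moreover $\mathbb EM(s)^2\le\eta$.

Put $\theta_2(t)=2\theta(t/2)$ and

$$y=\theta_2\circ x,\qquad Z=\theta_2\circ(x+M)-y .$$

Since $\theta\circ\theta_2=\theta$, we have $f(x)=f(y)$ and $f(x+M)=f(y+Z)$. Furthermore $\|Z\|\le6$ and $|Z|\le|M|$ pointwise, while Taylor's formula gives $\|\mathbb EZ\|\le C\eta$. Lemma 3 and (5) now yield

$$|\mathbb Ef(x+M)-f(x)|\le C\widehat w(\eta)+Cw(1)\eta\le C\widehat w(\eta).\tag{19}$$

For general $M$, cut each path into consecutive blocks. A block is closed by the first step at which the sum of $\|h_k\|^2$ over that block exceeds $\eta$. The last block may stay open. There are at most $1+[M]/\eta$ blocks.

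Whether step $k$ closes a block is decided by $\varepsilon_1,\dots,\varepsilon_{k-1}$. Hence, conditionally on the history before a block, its non-closing steps form a dyadic martingale sum to which (19) applies. By (4) and (5), the conditional expectation of the change of $f$ in a closing step has modulus at most

$$C_0\|h_k\|\,w(\|h_k\|)\le C_0\,w(\eta)\,(1+\|h_k\|^2/\eta).$$

Summing over the blocks and taking expectations proves (18).

(iii) *The smooth part.* Define

$$q(x)=\sup_M\{\mathbb Ef(x+M)-L\,\mathbb E[M]\},\qquad g(x)=\inf_M\{\mathbb Eq(x+M)+L\,\mathbb E[M]\}.\tag{20}$$

By (18) and the choice $M=0$,

$$f\le q\le f+\delta,\qquad f-\delta\le g\le q .\tag{21}$$

Both functions inherit the Lipschitz constant of $f$.

A first step $\pm h$ can be followed by arbitrary martingales on its two branches. Therefore

$$q(x+h)+q(x-h)-2q(x)\le2L\|h\|^2,\qquad g(x+h)+g(x-h)-2g(x)\ge-2L\|h\|^2 .$$

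The first inequality is preserved by translation, averaging, addition of constants and taking infima. So it also holds for $g$, and

$$|g(x+h)+g(x-h)-2g(x)|\le2L\|h\|^2 .$$

Mollification and polarization show that the restriction of $g$ to any finite-dimensional subspace has a $4L$-Lipschitz derivative. Since $g$ is Lipschitz, it is Fréchet differentiable on $X$, with $\operatorname{Lip}g'\le4L$.

(iv) *The remainder.* Fix $\rho>0$ and put $\kappa=C_0w(\rho)$. For $x\in X$, $\|h\|=\rho$ and $0\le r\le1$, write

$$\Delta u=(1-r)u(x)+ru(x+h)-u(x+rh).$$

If $u$ has oscillation at most $d$ and $\Delta u\ge-r\rho m$ for all such $x,h,r$, then $u(x+rh)-u(x)\le rd+r\rho m$. In that case

$$\operatorname{Lip}u\le d/\rho+m .\tag{22}$$

Linearizing $f$ at $x+rh$ gives $|\Delta f|\le2r\rho\kappa$. A lower bound for $\Delta$ is preserved by the supremum in (20), so $\Delta q\ge-2r\rho\kappa$. By (21) and (22),

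$$\operatorname{Lip}(q-f)\le\mu_1:=\delta/\rho+4\kappa .$$

This in turn gives $\Delta q\le2r\rho(\kappa+\mu_1)$. An upper bound for $\Delta$ is preserved by the infimum in (20), so the same bound holds for $\Delta g$. Applying (22) to $f-g$, we get

$$\operatorname{Lip}(f-g)\le2\delta/\rho+4\kappa+2\mu_1=4\delta/\rho+12\kappa .$$

As $g$ does not depend on $\rho$, this proves the scalar case with $S=g$.

(v) *Operators.* If $Y=\ell_\infty(I)$, apply the construction to each coordinate $F_i$, with the same $\delta$ and $L$. The Taylor remainders of the functions $g_i$ are uniformly quadratic, so $S=(g_i)_{i\in I}$ is Fréchet differentiable. It satisfies (7) and (8). Composing with the projection settles case (a).

In case (b), regard $C(K')$ as a closed subspace of $\ell_\infty(K')$. By the Arzelà–Ascoli theorem, $s\mapsto F_s$ is continuous for the uniform norm on $D$. The map $f\mapsto g$ in (20) does not increase uniform distances. Hence $s\mapsto g_s(x)$ is continuous, and $S$ takes values in $C(K')$. ∎

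**REMARK 1.** (a) Let $w(t)=\ell t+v$ with $0<v\le\ell R$, and put $\Lambda=\log(e\ell R/v)$. For $\eta=v/(\ell\Lambda)$ we have $\widehat w(\eta)\le2v+\ell\eta\log(eR/\eta)\le4v$. With $\rho=\sqrt{Rv/\ell}$, Theorem 1 gives

$$\operatorname{Lip}S'\le C\ell\Lambda,\qquad\sup\|G\|\le CRv,\qquad\operatorname{Lip}G\le C\sqrt{\ell Rv}.\tag{23}$$

(b) Suppose $w(t)/t^\alpha$ is non-increasing for some $\alpha<1$, as for $w(t)=\ell t^\alpha+v$. Then $\widehat w\le\frac{2-\alpha}{1-\alpha}w$. Choose $\rho$ by $\rho\,w(\rho)=R\,w(\eta)$. Up to a factor depending only on $\alpha$, the three bounds in (7) and (8) become

$$w(\eta)/\eta,\qquad R\,w(\eta),\qquad w(\rho).\tag{24}$$

For an arbitrary majorant the same holds with the factor $C\log(eR/\eta)$.

(c) If $w(0)=0$, then $\widehat w(\eta)\to0$ as $\eta\to0$, and both bounds in (8) tend to zero. This gives the $C^1$-approximation stated in the introduction.

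(d) Theorem 1 transfers to isomorphic spaces, with $C$ and the ratio of the two radii depending on the isomorphisms. For example, it applies to the Hölder spaces on an interval, which are isomorphic to $\ell_\infty$ [5].

**3. Optimality analysis.** Here $R=1$. We say that $X$ *contains $\ell_1^m$ uniformly* if for every $m$ it has unit vectors $e_0,\dots,e_m$ with $\|\sum t_ke_k\|\ge\frac12\sum|t_k|$. Every infinite-dimensional $C(K)$ has this property. Hilbert spaces and $L_p$, $1<p<\infty$, do not.

**THEOREM 2.** (i) *Let $X$ contain $\ell_1^m$ uniformly, and let $Y\ne\{0\}$. Let $w$ be a majorant, $0<\eta\le1$ and $\rho\,w(\rho)=w(\eta)$. There is a $C^\infty$ operator $F:X\to Y$ with $\|F'(x)-F'(y)\|\le w(\|x-y\|)$ that has the following property. If a differentiable $S$ satisfies, on the unit ball,*

$$\sup\|F-S\|\le c\,w(\eta)\quad\text{or}\quad\operatorname{Lip}(F-S)\le c\,w(\rho),$$

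*then $\operatorname{Lip}S'\ge c\,w(\eta)/\eta$ there.*

(ii) *Let $X$ be infinite-dimensional and not contain $\ell_1^m$ uniformly. There is $c_X>0$ such that, for all $v\in(0,1]$ and $L>0$, some $C^\infty$ operator $F:X\to X$ with $\|F'(x)-F'(y)\|\le\|x-y\|+v$ has no splitting (3) on the unit ball with $\mu\le c_X$.*

*Proof.* (i) Note that $\eta\le\rho\le1$. Take $m=\lceil1/\eta\rceil$ and vectors $e_0,\dots,e_m$ as above. By the Hahn–Banach theorem there are functionals $\phi$ and $\phi_\varepsilon$, $\varepsilon\in\{\pm1\}^m$, of norm at most $2$, with

$$\phi(e_0)=1,\quad\phi_\varepsilon(e_0)=0,\quad\phi(e_k)=0,\quad\phi_\varepsilon(e_k)=\varepsilon_k\quad(1\le k\le m).$$

Put

$$N(x)=\frac1m\log\Big(2^{-m}\sum_\varepsilon \exp(m\phi_\varepsilon(x))\Big),\qquad\psi(x)=\sin N(x)\,\cos\frac{2\pi\phi(x)}\rho .$$

We have $\|N'\|\le2$ and $\|N''\|\le4m$. Thus, for $t=\|x-y\|$,

$$\|\psi'(x)-\psi'(y)\|\le C\min\{1,t/\eta\}+C\rho^{-1}\min\{1,t/\rho\}\le C\,w(t)/w(\eta).$$

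So $F=c_1w(\eta)\psi\,y_0$ has the required modulus, where $\|y_0\|=1$ and $c_1$ is a small absolute constant.

Choose $y^*$ with $\|y^*\|=y^*(y_0)=1$, and put

$$u(x)=y^*S(x)-y^*S(x+\rho e_0/2)\quad(\|x\|\le1/2).$$

Translation by $\rho e_0/2$ reverses the sign of $\psi$. Hence either assumption on $S$ gives $|u-2c_1w(\eta)\psi|\le2c\,w(\eta)$.

We have $\psi(0)=0$. At every point $x_\varepsilon=(2m)^{-1}\sum_{k=1}^m\varepsilon_ke_k$, the function $\psi$ takes the same value $\sin(\log\cosh\frac12)>0$. On the other hand, averaging over one sign at a time gives

$$|\mathbb Eu(x_\varepsilon)-u(0)|\le\frac{\operatorname{Lip}S'}{4m}.$$

For $c$ small enough, the assertion follows.

(ii) By Pisier's theorem [15], together with [6], $X$ contains uniformly complemented, uniformly isomorphic copies of $\ell_2^n$. Embeddings and projections change the relevant constants by factors depending only on $X$. So it suffices to construct maps between Euclidean spaces that have modulus $C(t+v)$ and stay at uniform distance $c$, on the unit ball, from all maps with $L$-Lipschitz derivative.

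Let $n=\lceil d/v^2\rceil$. Use the norms $\|\cdot\|_p$ of the uniform probability on $n$ points, and put

$$\|z\|_*=\inf\{\|z'\|_4+v^{-1}\|z''\|_2:z=z'+z''\}.$$

For a random $n\times d$ sign matrix $B$, the subgaussian Chevet inequality [17, Theorem 8.7.1] bounds $\mathbb E\sup_{|h|=1}\|Bh\|_*$ by

$$C\Big(\mathbb E\|\xi\|_*+\sqrt d\,\sup_{|z|=1}\|z\|_*\Big)\le C\big(3^{1/4}+v^{-1}\sqrt{d/n}\big)\le C.$$

Here $\xi$ is standard Gaussian and $|\cdot|$ is the usual Euclidean norm. Fix such a matrix, with rows $b_k$, and put $\Phi(x)=(\cos\langle b_k,x\rangle)_{k\le n}$, with values in $(\mathbb R^n,\|\cdot\|_2)$.

For $t=|x-y|$, the vector $\zeta=(\min\{2,|\langle b_k,x-y\rangle|\})_k$ satisfies $\|\zeta\|_4\le C(t+\sqrt{tv})$. Splitting $Bh$ as in the definition of $\|\cdot\|_*$, we obtain

$$\|\Phi'(x)-\Phi'(y)\|\le\sup_{|h|=1}\|\zeta\cdot Bh\|_2\le C\|\zeta\|_4+Cv\le C(t+v).$$

Now let $x$ be uniform in the unit ball of $\mathbb R^d$. Put $\chi=(1-|x|^2)^2$ and

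$$\chi_k=\partial_{b_k}^2\chi=8\langle b_k,x\rangle^2-4d(1-|x|^2).$$

Then $\mathbb E\chi=8/((d+2)(d+4))$ and $\mathbb E\chi_k^2\le C$. Integrate by parts twice, and use $\cos t\ge1-t^2/2$ and rotation invariance. This gives

$$-\mathbb E\Phi_k\chi_k=d^2\,\mathbb E\,\chi\cos\langle b_k,x\rangle\ge\tfrac12d^2\,\mathbb E\chi\ge\tfrac4{15}.$$

If $\operatorname{Lip}S'\le L$, the same integration by parts gives $|\mathbb ES_k\chi_k|\le\sqrt n\,Ld\,\mathbb E\chi\le8L\sqrt n/d$. Averaging over $k$, we find

$$\tfrac4{15}\le8L\sqrt n/d+C\sup\|\Phi-S\|_2 .$$

The first term on the right tends to zero as $d\to\infty$. Finally, a splitting (3) on the unit ball would give $\sup\|F-S-G(0)\|\le\mu$. This proves (ii). ∎

**REMARK 2.** (a) Part (i) matches the bounds (24). Its example can also be realized in $\ell_\infty^n$ with $n=2^{m+1}$.

(b) For $w(t)=t+v$ we have $w(\rho)\ge\sqrt v$, while $w(\eta)/\eta\to\infty$ as $\eta\to0$. So parts (i) and (ii) together exclude $\mu=o(\sqrt v)$ in every infinite-dimensional space $X=Y$, for any bound $L$ that is independent of $F$.

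(c) We have not decided whether the logarithm $\Lambda$ in (23) is necessary, or whether compactness can be dropped in Theorem 1(b).

**4. Local convergence analysis.** We finish with two consequences for method (2). The first says that a uniform local error estimate forces the classical structure. The second says that the classical methods then converge on a ball whose radius does not depend on the dimension.

**THEOREM 3.** *Let $X=Y$ be $\ell_\infty^n$, $\ell_\infty$ or $L_\infty[0,1]$, and let $D$ be a closed ball of radius $2R$.*

(i) *Suppose that each $A(x)$, $x\in D$, is invertible and $\|A(x)\|\le B$. Suppose also that, for all $x,x^*\in D$, the step $x^+=x-A(x)^{-1}[F(x)-F(x^*)]$ satisfies*

$$\|x^+-x^*\|\le w(\|x-x^*\|)\,\|x-x^*\|$$

*with a majorant $w$. Then the conclusions of Theorem 1 hold with $Bw$ in place of $w$.*

(ii) *Let $D$ have centre $x^*$, with $F(x^*)=0$ and $A(x^*)=I$. Let (4) hold with $w(t)=\ell t+v$, where $0<v\le\ell R\le c$, and let $S$ be as in (23). Then $S$ has a unique zero $z^*$ in $U(x^*,R)$, and $\|z^*-x^*\|\le CRv$. From any starting point in $U(x^*,R/2)$, Newton's method for $S$ is well defined and converges, with*

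$$\|z_{n+1}-z^*\|\le C\ell\Lambda\,\|z_n-z^*\|^2 .$$

*From the same starting points, the method $x_{n+1}=x_n-S'(x_n)^{-1}F(x_n)$ converges to $x^*$, with*

$$\|x_{n+1}-x^*\|\le C\big(\ell\|x_n-x^*\|+\sqrt{\ell Rv}\big)\|x_n-x^*\|.\tag{25}$$

*Proof.* (i) The identity

$$A(x)(x^+-x^*)=F(x^*)-F(x)-A(x)(x^*-x)\tag{26}$$

gives (4) with the majorant $Bw$.

(ii) Put $\mu=\operatorname{Lip}G\le C\sqrt{\ell Rv}$. Letting $y\to x$ in (4), we get $\|S'(x)-A(x)\|\le\mu+v$ on $U(x^*,R)$. Together with (17), rescaled, this gives $\|S'(x)-I\|\le C\ell R\le1/4$ when $c$ is small.

Since $\|S(x^*)\|\le CRv$, the contraction principle gives a unique zero $z^*$, with $\|z^*-x^*\|\le CRv\le R/4$. A Newton step for $S$ turns an error $d<3R/4$ into an error at most

$$\tfrac43\min\{\tfrac12,\tfrac12d\operatorname{Lip}S'\}\,d .$$

Hence the iterates remain in $U(z^*,3R/4)$ and converge as stated.

Finally, apply (26) with $S'$ in place of $A$. With $d_n=\|x_n-x^*\|$, it gives

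$$d_{n+1}\le\tfrac43(\ell d_n+2v+\mu)\,d_n .$$

This is (25), and the factor multiplying $d_n$ is at most $1/2$ when $c$ is small. ∎

**REMARK 3.** Formula (20) proves that $S$ exists, but it is not an efficient algorithm. Theorem 3 is therefore a statement about the scope of the convergence theories. In these spaces, an equation covered by the two-point theory with small $v$ also admits the classical splitting, with remainder of order $\sqrt v$. By Theorem 2(ii), the corresponding statement with uniform constants is false in Hilbert space.
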